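# One Forbidden Cardinality: Planar Flows and Extended Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of the simplest side constraints in combinatorial optimization requires the size of a solution to lie in a set $N$. For matroids and matchings it enlarges linear extended formulations only polynomially. We show that for network flows it can destroy all compact linear formulations, even in the plane and even if only one cardinality is forbidden. Suppose that $k\notin N$, while $k-1$ or $k+1$ belongs to $N$. Then there is a planar unit capacity network with $n$ arcs for which every linear relaxation with constant integrality gap has size $2^{\Omega(\min\{k,n-k\}^{1/18})}$. This yields a dichotomy for totally unimodular equation systems in 0/1 variables whose matroids belong to a fixed minor-closed class. A fixed set $N$ preserves polynomial extension complexity if and only if $N$ is finite, $N$ is cofinite, or the class has bounded branch-width. We derive similar lower bounds for matchings, cycles, and cuts in planar graphs. For the polytope of cuts with odd shores in planar graphs on at most $n$ nodes, the worst-case extension complexity is $2^{\Theta(\sqrt n)}$.

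## 1 Introduction, Basics, and Results

A solution of a combinatorial optimization problem may be required to have exactly $k$ elements, at most $k$ elements, or an odd number of elements. More formally, let $E$ be a finite set and $\mathcal I\subseteq\{0,1\}^E$ a set of feasible solutions. Write $x(S):=\sum_{e\in S}x_e$. For a set $N$ of nonnegative integers, we compare
$$P:=\operatorname{conv}\mathcal I\qquad\text{and}\qquad P_N:=\operatorname{conv}\{x\in\mathcal I: x(E)\in N\}.$$
Grötschel [11] described $P_N$ for the cube, and Maurras and Stephan [14] did so for matroids. Fujishige and Maßberg [8] studied how far descriptions of this kind extend. Stephan [17] asked in general how a description of $P_N$ can be obtained from one of $P$, and proposed to go through extended formulations.

The *extension complexity* $\operatorname{xc}(Q)$ of a polyhedron $Q$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. It does not increase when we pass to a face or a projection. By Balas [2], polytopes $Q_1,\dots,Q_t$ satisfy
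$$\operatorname{xc}\bigl(\operatorname{conv}(Q_1\cup\dots\cup Q_t)\bigr)\le\sum_j(\operatorname{xc}(Q_j)+1).\tag{1}$$
Hence cardinality constraints are cheap whenever all slices $P\cap\{x(E)=k\}$ are integral, as they are for matroids and matchings.

They are not always cheap. Building on the work of Rothvoß [16], Jia, Svensson, and Yuan [12] proved exponential lower bounds for bipartite perfect matchings with an odd or a prescribed number of red edges. Nägele, Nöbel, and Zenklusen [15] found complicated facets in the odd case. The lower bounds of [12] use nonplanar graphs and forbid at least every second cardinality. This leaves two natural hopes. One is planarity, which gives compact formulations for cuts and perfect matchings (Barahona [4]) and efficient algorithms for exact problems (Barahona and Pulleyblank [5]). The other is that a sparse set of forbidden cardinalities might be easy to cut off. Our main theorem rules out both at once.

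A *network* is a digraph with arc set $E$ and integral node demands. A *flow* is a vector $x\in\{0,1\}^E$ whose inflow minus outflow equals the demand at every node. The convex hull of the flows is given by these equations and $0\le x\le 1$.

**Theorem 1.1.** *For every $\rho\ge1$ there are constants $\eta>0$ and $\kappa_0$ with the following property. Let $n,k$ be integers with $\kappa:=\min\{k,n-k\}\ge\kappa_0$, and let $k'\in\{k-1,k+1\}$. Then there is a planar network with $n$ arcs such that*
$$\operatorname{xc}(Q)\ge 2^{\eta\kappa^{1/18}}$$
*for every polyhedron $Q\subseteq\mathbb R^E$ that contains all flows of cardinality $k'$ and satisfies*
$$\rho\,\inf_{x\in Q}w^Tx\ \ge\ \min\{w^Tx: x\text{ is a flow},\ x(E)\ne k\}\qquad\text{for all }w\in\{0,1\}^E.$$

The theorem applies to $P_N$ for every $N$ with $k'\in N$ and $k\notin N$, whatever else $N$ contains. It also applies to every relaxation of such a $P_N$ with integrality gap at most $\rho$ for nonnegative costs. To our knowledge, no superpolynomial bound was known for planar networks, or for a single forbidden cardinality in any network. The bound is not a consequence of computational hardness, as a standard exchange argument shows.

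**Proposition 1.2.** *For arbitrary rational weights, a minimum weight flow with $x(E)\neq k$ can be found in polynomial time, if one exists.*

*Proof.* Compute a minimum weight flow $x^*$. We may assume that $x^*(E)=k$. Label the forward arcs of the residual digraph with $1$ and the backward arcs with $-1$. Every flow differs from $x^*$ by arc-disjoint residual cycles, all of nonnegative weight. If its cardinality is not $k$, one of these cycles has nonzero label sum. So it suffices to find a cheapest such cycle. Dynamic programming yields a cheapest closed walk with at most $|E|$ arcs and nonzero label sum. This walk contains a cycle of nonzero label sum and no larger weight. $\square$

Our proof of Theorem 1.1 borrows three ideas. Comparing slack matrix entries with different small values goes back to Rothvoß [16]. Hiding set disjointness along disjoint routes in a graph is due to Göös, Jain, and Watson [10]. Lemma 2.1 is a form of the information argument of Bar-Yossef et al. [3]. The new ingredients are a planar construction in which the routes can be hidden, and a cyclic counting argument that needs neither crossing routes nor a parity condition.

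Section 2 contains the proof of Theorem 1.1. In Section 3 we derive the dichotomy for totally unimodular systems and treat matchings, cycles, and cuts. Section 4 lists open questions.

## 2 Polyhedral Investigation of a Forbidden Cardinality

We use the following consequence of Farkas' lemma, see Yannakakis [19] and Braun et al. [6]. Take finitely many points of a polyhedron $Q$ and finitely many inequalities valid for $Q$. Then the matrix of their slacks is a sum of at most $\operatorname{xc}(Q)+1$ nonnegative matrices of rank one.

Our slacks will count defects placed around a cylinder, and certain intervals of consecutive defects will be removable. In a small factorization, each such interval turns out to claim a share of the slack, and disjoint intervals claim almost disjoint shares. We choose the intervals so that these shares cannot fit.

### 2.1 Lanes in a Cylindrical Grid

Fix an integer $m\ge3$. For $L\ge1$, let $\Gamma$ be the cylindrical grid with node set $\mathbb Z_{4Lm}\times\{0,\dots,4L+1\}$. It is planar. For $j\in\mathbb Z_m$, the vertical path with first coordinate $4Lj$ is called *spoke* $j$. On each spoke we *mark* the $L$ edges that join the heights $4i$ and $4i+1$, where $i=1,\dots,L$. An *interval* is a set of at least $2$ and at most $m-1$ cyclically consecutive spokes.

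Choose one marked edge on each spoke of an interval $X$. Join the chosen edges of consecutive spokes by a monotone staircase of unit squares, in which consecutive squares share a side. Use at most two squares in each of the $4L$ columns between the spokes, and only one in the first and in the last column. This is possible because the heights differ by at most $4L-4$. We fix one such shape for every height difference.

The union $s$ of these staircases is a *lane* over $X$. It is a closed disc, bounded by the first and the last chosen edge, an *upper path*, and a *lower path*. Let $M_s$ be the set of chosen edges and $U_s$ the node set of the upper path. Every edge of $M_s$ joins the two paths, and neither path contains a marked edge.

Lanes over disjoint intervals are disjoint. The lanes over $X$ that are vertical translates of $s$ form the *bundle* of $s$. They are pairwise disjoint, because a lane meets a vertical line in a segment of length at most $3$. Every bundle has a member that uses a lowest marked edge. So the $L^{|X|}$ lanes over $X$ fall into at most $mL^{|X|-1}$ bundles. Consequently, the bundle $S$ of a uniformly random lane over $X$ satisfies
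$$\mathbb E\,\frac1{|S|}\le\frac mL.\tag{2}$$

### 2.2 A Lower Bound for Nonnegative Factorizations

We write $\alpha+s$ for $\alpha\cup\{s\}$.

**Lemma 2.1.** *Let $S$ be a nonempty finite set. Let $F_i,G_i:2^S\to\mathbb R_+$, $i=1,\dots,r$, satisfy $\sum_iF_i(\alpha)G_i(\beta)=\theta$ for all disjoint $\alpha,\beta\subseteq S$. Choose $s\in S$ and an ordered partition $S\setminus\{s\}=C\,\dot\cup\,C'$ uniformly at random. Let $F_i^0,F_i^1$ be the averages of $F_i(\alpha),F_i(\alpha+s)$ over $\alpha\subseteq C$, and let $G_i^0,G_i^1$ be the averages of $G_i(\beta),G_i(\beta+s)$ over $\beta\subseteq C'$. Then*
$$\theta\Bigl(1-8\sqrt{\ln r/|S|}\Bigr)\ \le\ \mathbb E\sum_i\min\{F_i^0,F_i^1\}\min\{G_i^0,G_i^1\}\ \le\ \theta .$$

*Proof.* The upper bound follows from $\sum_iF_i^0G_i^0=\theta$. For the lower bound we may assume that $\theta=1$. The $i$th summand is at least
$$F_i^0G_i^0-|F_i^1-F_i^0|\,G_i^0-F_i^0\,|G_i^1-G_i^0| .$$

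Fix $J\subseteq S$. Draw $\alpha\subseteq J$ and $\beta\subseteq S\setminus J$ uniformly, and then draw an index $i$ with probability $F_i(\alpha)G_i(\beta)$. For $s\in J$, let $I(J,s)$ be the mutual information between this index and the indicator of $s\in\alpha$. These indicators are independent, so $\sum_{s\in J}I(J,s)\le\ln r$.

For $C=J\setminus\{s\}$, the distributions of the index given $s\notin\alpha$ and given $s\in\alpha$ are $(F_i^0G_i^0)_i$ and $(F_i^1G_i^0)_i$. Pinsker's inequality therefore gives
$$\Bigl(\sum_i|F_i^1-F_i^0|\,G_i^0\Bigr)^2\le 8\,I(J,s).$$
There are $|S|2^{|S|-1}$ pairs $(J,s)$, so the mean of $I(J,s)$ is at most $2\ln r/|S|$. Hence $\mathbb E\sum_i|F_i^1-F_i^0|G_i^0\le4\sqrt{\ln r/|S|}$. The other error term is symmetric. $\square$

Now fix a finite list $\mathcal X$ of intervals and a number $0<\vartheta\le1$. A *full pattern* consists of one marked edge on every spoke. A *pattern* arises from a full pattern by deleting the edges on zero, one, or two disjoint members of $\mathcal X$. From now on we consider only lanes over members of $\mathcal X$.

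A *model* of rank $r$ and error $\varepsilon$ consists of a set $\Omega$ of *states*, a finitely supported distribution $\nu$ on $\Omega$, and the following data.

**(a)** Every lane $s$ has two bijections $\Phi_s,\Psi_s$ of $\Omega$, and maps that belong to disjoint lanes commute. For subsets $\alpha,\beta$ of a set of pairwise disjoint lanes, put
$$\Phi_\alpha:=\prod_{s\in\alpha}\Phi_s,\qquad\Psi_\beta:=\prod_{s\in\beta}\Psi_s,\qquad T_{\alpha,\beta}:=\Psi_\beta\Phi_\alpha .$$
Each $T_{\alpha,\beta}$ must change $\nu$ by at most $\varepsilon$ in total variation. A state is *regular* if it has the form $T_{\alpha,\beta}T_{\alpha',\beta'}^{-1}\omega$, where $\omega\in\operatorname{supp}\nu$ and all four subsets come from one set of pairwise disjoint lanes.

**(b)** For $i=1,\dots,r$ and every pattern $W$ there are nonnegative functions $f_i$ and $g_i^W$ on the regular states. Whenever the states involved are regular, they satisfy
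$$\sum_i f_i(\omega)g_i^W(\omega)=|W|-\vartheta,\tag{3}$$
$$f_i(\Psi_s\omega)=f_i(\omega),\qquad g_i^W(\Phi_s\omega)=g_i^W(\omega),\tag{4}$$
$$g_i^{H\cup M_s}(\Psi_s\Phi_s\omega)=g_i^{H}(\Psi_s\omega).\tag{5}$$
In (5), both $H$ and $H\cup M_s$ are patterns, and $H\cap M_s=\emptyset$.

**Theorem 2.2.** *Suppose that at most $q$ members of $\mathcal X$ intersect pairwise and that*
$$\sum_{X\in\mathcal X}|X|>q(m-\vartheta).$$
*Then there are $\varepsilon_0,\eta>0$, independent of $L$, such that every model of error at most $\varepsilon_0$ has rank at least $2^{\eta L}$.*

*Proof.* All states at which we evaluate functions below are regular. Since the maps of disjoint lanes commute, we can apply (4) and (5) to one lane at a time. This gives
$$f_i(T_{\alpha,\beta}\omega)=f_i(\Phi_\alpha\omega),\qquad g_i^{H'}(T_{\alpha,\beta}\omega)=g_i^H(\Psi_\beta\omega),\quad\text{where } H':=H\cup\bigcup_{s\in\alpha\cap\beta}M_s .\tag{6}$$
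Here $\alpha\cap\beta$ may contain one lane over each interval deleted in forming $H$, and no other lane. Together with (3), we obtain
$$\sum_if_i(\Phi_\alpha\omega)\,g_i^H(\Psi_\beta\omega)=|H|-\vartheta\qquad\text{if }\alpha\cap\beta=\emptyset.\tag{7}$$

Draw $\omega$ from $\nu$ and, independently, a uniform full pattern $W$. Then make the following choices independently for every $X\in\mathcal X$. Let $s$ be the lane over $X$ with $M_s\subseteq W$, let $S$ be its bundle, and put $H:=W\setminus M_s$. Choose uniformly a partition $S\setminus\{s\}=C\,\dot\cup\,C'$ and subsets $\alpha\subseteq C$, $\beta\subseteq C'$. Put $T_X:=T_{\alpha+s,\beta+s}$ and $\omega_X:=T_X^{-1}\omega$. For $\alpha',\beta'\subseteq S$, define
$$F_i(\alpha'):=f_i(\Phi_{\alpha'}\omega_X),\qquad G_i(\beta'):=g_i^H(\Psi_{\beta'}\omega_X).$$
By (6), we have $f_i(\omega)=F_i(\alpha+s)$ and $g_i^W(\omega)=G_i(\beta+s)$. With the averages of Lemma 2.1, define random vectors $\lambda_X,\mu_X\in[0,1]^r$ by
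$$\lambda_{X,i}:=\min\{1,F_i^0/F_i^1\},\qquad\mu_{X,i}:=\min\{1,G_i^0/G_i^1\}.$$
The value is $1$ if the denominator vanishes.

Vectors are multiplied componentwise. For a random vector $\xi$, put
$$\langle\xi\rangle:=\mathbb E\sum_if_i(\omega)g_i^W(\omega)\,\xi_i .$$
This functional is linear and monotone, and $\langle\mathbf 1\rangle=m-\vartheta$. Let $\delta:=m\varepsilon+8m\sqrt{m\ln r/L}$.

(i) We claim that
$$\bigl|\langle\lambda_X\mu_X\rangle-(m-|X|-\vartheta)\bigr|\le\delta.\tag{8}$$
The quantity under the expectation lies in $[0,m]$. So, at an error of at most $m\varepsilon$, we may draw $\omega_X$ from $\nu$ and put $\omega:=T_X\omega_X$. The functions $F_i,G_i$ then depend only on $\omega_X$, $H$, and $S$. Averaging over $\alpha$ and $\beta$ turns the $i$th summand into
$$F_i^1G_i^1\lambda_{X,i}\mu_{X,i}=\min\{F_i^0,F_i^1\}\min\{G_i^0,G_i^1\}.$$
Given $\omega_X$, $H$, and $S$, the lane $s$ is uniform in $S$. By (7), Lemma 2.1 applies with $\theta=m-|X|-\vartheta$. Now (8) follows from (2) and Jensen's inequality.

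(ii) For disjoint $X,Y\in\mathcal X$, we claim that
$$\langle\lambda_X\mu_Y\rangle\le m-|X|-|Y|-\vartheta+\delta.\tag{9}$$
We put bars on the data belonging to $Y$. The lanes in $S\cup\bar S$ are pairwise disjoint. At an error of at most $m\varepsilon$, we may therefore draw $\omega_0$ from $\nu$ and put $\omega:=T_XT_Y\omega_0$. Then $\omega_X=T_Y\omega_0$ and $\omega_Y=T_X\omega_0$. With $H_0:=W\setminus(M_s\cup M_{\bar s})$, equation (6) gives
$$F_i(\alpha')=f_i(\Phi_{\alpha'}\Phi_{\bar\alpha+\bar s}\,\omega_0),\qquad\bar G_i(\beta')=g_i^{H_0}(\Psi_{\beta'}\Psi_{\beta+s}\,\omega_0).$$
These functions do not depend on $\alpha$ or $\bar\beta$. Moreover, $f_i(\omega)=F_i(\alpha+s)$ and $g_i^W(\omega)=\bar G_i(\bar\beta+\bar s)$. Averaging over $\alpha$ and $\bar\beta$ thus turns the $i$th summand into
$$F_i^1\bar G_i^1\lambda_{X,i}\mu_{Y,i}\le F_i^0\bar G_i^0 .$$
For $\alpha'\subseteq C$ and $\beta'\subseteq\bar C'$, the sets $\alpha'\cup(\bar\alpha+\bar s)$ and $\beta'\cup(\beta+s)$ are disjoint. Hence $\sum_iF_i^0\bar G_i^0=|H_0|-\vartheta$ by (7), and (9) follows.

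(iii) Put $\xi_X:=\mathbf 1-\lambda_X\mu_X$. By (8), we have $\langle\xi_X\rangle\ge|X|-\delta$. For disjoint $X$ and $Y$, (8) and (9) give
$$\langle\xi_X\xi_Y\rangle\le\langle\mathbf 1\rangle-\langle\lambda_X\mu_X\rangle-\langle\lambda_Y\mu_Y\rangle+\langle\lambda_X\mu_Y\rangle\le3\delta .$$
On the other hand, any numbers $t_X\in[0,1]$ satisfy
$$\sum_Xt_X-\sum_{\{X,Y\}:\,X\cap Y=\emptyset}t_Xt_Y\le q.\tag{10}$$
Indeed, by multilinearity it suffices to consider 0/1 values. Among the intervals with $t_X=1$, discard one from every disjoint pair. The remaining intervals intersect pairwise, so there are at most $q$ of them.

Applying (10) to each component of the vectors $\xi_X$ yields
$$\sum_X|X|\le q(m-\vartheta)+3|\mathcal X|^2\delta .$$
Thus $\delta$ is bounded below by a positive constant independent of $L$. For small $\varepsilon$, the same is true of $\ln r/L$. $\square$

### 2.3 Inequalities for Planar Circulations

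We need suitable intervals and almost translation invariant distributions.

**Lemma 2.3.** *Let $q\ge2$ be an integer and $m:=13(q-1)+1$. There are nonzero integers $a_j$, $j\in\mathbb Z_m$, with $|a_j|\le q$ and $\sum_ja_j=1$, and a list $\mathcal X$ of intervals, such that*

- *$\sum_{j\in X}a_j=0$ for all $X\in\mathcal X$,*
- *at most $q$ members of $\mathcal X$ intersect pairwise,*
- *$\sum_{X\in\mathcal X}|X|=qm-1$.*

*Proof.* Put $a_0:=q$. Let $a_1,\dots,a_{m-1}$ consist of $13$ runs of length $q-1$, with values alternately $-1$ and $1$, beginning with $-1$. The total is $1$.

Consider the sums $\pi_t:=a_1+\dots+a_t$, with indices modulo $m$. For $p=0,\dots,q-1$ and $pm\le t<(p+1)m$, they move back and forth between $p$ and $p-q+1$. So they vanish somewhere on every run, endpoints included. Also $\pi_0=\pi_{qm-1}=0$. The zeros therefore cut $\{1,\dots,qm-1\}$ into pieces of sum zero and of length between $2$ and $2q$. Let $\mathcal X$ be the list of their images in $\mathbb Z_m$. Every spoke lies in at most $q$ members.

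Pairwise intersecting members all lie within $6q-2<m$ consecutive spokes. They are thus intervals on a line and have a common spoke. $\square$

**Lemma 2.4.** *Let $\Lambda$ be a subgroup of $\mathbb Z^p$ and $d$ a positive integer. There is an integer $0\le K\le dp^2$ with the following property. Translation by any $z\in\Lambda$ with $\|z\|_\infty\le d$ changes the uniform distribution on $\Lambda\cap[-K,K]^p$ by at most $(2dp^2+1)^{1/p}-1$ in total variation.*

*Proof.* Let $n_j:=|\Lambda\cap[-jd,jd]^p|$. We have $n_0=1$ and $n_{p^2}\le(2dp^2+1)^p$. So some $j<p^2$ satisfies $n_{j+1}/n_j\le(2dp^2+1)^{1/p}$. Take $K=jd$, and note that the translated box lies in the next box. $\square$

Fix $q$ and the data of Lemma 2.3. Implied constants may depend on $q$.

**The lattice.** Direct the marked edges of spoke $j$ upwards if $a_j>0$ and downwards otherwise, and give them weight $\gamma_e:=|a_j|$. Direct the other edges of $\Gamma$ arbitrarily and give them weight $1$. Let $\Lambda$ be the group of all $y\in\mathbb Z^{E(\Gamma)}$ for which $(\gamma_ey_e)_e$ is a circulation.

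For a lane $s$, send $\gamma_e$ units along each $e\in M_s$. The net amount that enters the upper path is zero by Lemma 2.3. We can therefore restore conservation along the upper and the lower path, whose edges have weight $1$. This yields a vector $z_s\in\Lambda$ that equals $1$ on $M_s$, is supported on $M_s$ and the two paths, and satisfies $\|z_s\|_\infty\le d:=qm$.

Let $K_1$ be given by Lemma 2.4 for $\Lambda$ and $d$. Put $K:=K_1+d+1=O(L^4)$.

**The plane graph.** Obtain $G$ from $\Gamma$ by replacing each edge $e$ with $2K$ parallel paths of length two. Their middle nodes $t=(e,i)$, where $-K<i\le K$, are called *terminals* and have weight $\gamma_t:=\gamma_e$. The graph $G$ has $O(L^6)$ nodes and edges.

A vector $y\in\Lambda$ *attaches* the terminal $t=(e,i)$ to the head of $e$ if $i\le y_e$, and to the tail otherwise. Call this node $v_y(t)$. For a potential $h\in\mathbb R^{V(G)}$, put $(\Delta_yh)_t:=h_t-h_{v_y(t)}$.

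If $\|y\|_\infty\le K$, the head of $e$ receives $K+y_e$ terminals and the tail receives $K-y_e$. By the definition of $\Lambda$, the total weight attached to a node is then independent of $y$. Hence
$$\ell(h):=\sum_t\gamma_t(\Delta_yh)_t\tag{11}$$
is the same linear function for all such $y$.

Let $K_2$ be given by Lemma 2.4 for the group of integral $h$ with $\ell(h)=0$ and for translations of norm at most $1$. Put $R:=2K_2+5=O(L^{12})$.

**The digraph.** Take the plane dual of $G$ and replace each edge by $R$ arcs in each direction. The resulting planar digraph $D$ has $O(L^{18})$ arcs. By planar duality, a vector $x$ is a circulation of $D$ if and only if its net flows across the edges $tv$ of $G$ are the differences $h_t-h_v$ of a potential $h$. Here we call one of the two crossing directions positive, as determined by the orientation of the plane. By (11), $\ell$ becomes a linear function $\ell(x)$ with integer coefficients of absolute value at most $q$.

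We *encode* an integer $c\in[-R,R]$ on the arcs crossing an edge by setting the first $|c|$ arcs in the direction of the sign of $c$ to $1$, and all others to $0$. The encodings of $c$ and $c'$ have Hamming distance $|c-c'|$. For integral $h$ with all differences at most $R$, let $x(h)$ be the 0/1 circulation that encodes these differences.

**The inequalities.** A *test* is a pair $(y,c)$, where $y\in\Lambda$ has $\|y\|_\infty\le K$, and $c$ assigns integers $c_t\in[-R,R]$ to the terminals so that $\sum_t\gamma_tc_t=0$. For each terminal $t$, consider the arcs crossing the edge $tv_y(t)$. Take the term $x_e$ for each arc on which the encoding of $c_t$ is $0$, and the term $1-x_e$ for each arc on which it is $1$. Let $\operatorname{dist}_{y,c}(x)$ be the sum of all these terms.

By (11), every circulation with $0\le x\le1$ satisfies
$$|\ell(x)|\le q\operatorname{dist}_{y,c}(x).\tag{12}$$
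In particular, $\operatorname{dist}_{y,c}(x)\ge1$ for every 0/1 circulation with $\ell(x)\ne0$.

**Theorem 2.5.** *Fix $1/q<\vartheta\le1$. Let $Q$ be a polyhedron that contains all 0/1 circulations of $D$ with $\ell(x)=1$ and satisfies $\operatorname{dist}_{y,c}(x)\ge\vartheta$ for all tests. Then $\operatorname{xc}(Q)\ge2^{\Omega(L)}$.*

*Proof.* We construct a model with $\Omega:=\mathbb Z^{V(G)}\times\Lambda$. Let $h^*$ be the unit vector of a terminal of weight $1$, so that $\ell(h^*)=1$. Under $\nu$, choose $h-h^*$ and $y$ independently from the two distributions supplied by Lemma 2.4.

Let $\chi_{y,s}$ be the incidence vector of the set consisting of $U_s$ and the terminals that $y$ attaches to $U_s$. Then $\Delta_y\chi_{y,s}=0$. In particular, $\ell(\chi_{y,s})=0$ if $\|y\|_\infty\le K$. Define
$$\Phi_s(h,y):=(h-\chi_{y,s},\,y),\qquad\Psi_s(h,y):=(h,\,y+z_s).$$

If $s$ and $s'$ are disjoint, adding $z_{s'}$ to $y$ does not change $\chi_{y,s}$. So the maps of disjoint lanes commute. For pairwise disjoint lanes, the vectors $z_s$ have disjoint supports, and so do the vectors $\chi_{y,s}$. By Lemma 2.4, condition (a) therefore holds with an error that tends to zero as $L$ grows. For the same reason, every regular state satisfies
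$$\|y\|_\infty\le K-1,\qquad\|h\|_\infty\le K_2+2,\qquad\ell(h)=1.$$

For a pattern $W$, define a vector $u_W(y)$ on the terminals as follows. If $e\in W$ lies on spoke $j$, the entry at $(e,y_e)$ is the sign of $a_j$. All other entries are zero. Lemma 2.3 gives $\sum_t\gamma_tu_W(y)_t=1$. Hence, for a regular state $(h,y)$, the pair
$$\bigl(y,\ \Delta_yh-u_W(y)\bigr)\tag{13}$$
is a test. The slack of its inequality at the point $x(h)\in Q$ is $\|u_W(y)\|_1-\vartheta=|W|-\vartheta$.

Factor the slack matrix of these points and all tests into $r\le\operatorname{xc}(Q)+1$ nonnegative terms. Let $f_i(h,y)$ be the $i$th factor of the point $x(h)$, and let $g_i^W(h,y)$ be the $i$th factor of the test (13). Then (3) holds. So does (4), because $\Psi_s$ preserves $h$, while $\Phi_s$ preserves $y$ and $\Delta_yh$.

For (5), it suffices to show that
$$\Delta_{y+z_s}\chi_{y,s}=-u_{M_s}(y+z_s),\tag{14}$$
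since both sides of (5) then refer to the same test. The entry of the left-hand side of (14) at a terminal $t$ is
$$\mathbf 1[v_y(t)\in U_s]-\mathbf 1[v_{y+z_s}(t)\in U_s].$$
The edges in the support of $z_s$ with exactly one end in $U_s$ are those of $M_s$. On such an edge $e$, only the terminal $(e,y_e+1)$ changes its attachment, and it moves from the tail to the head. Its entry is $-1$ if $e$ points upwards and $1$ otherwise. This proves (14).

Finally, $qm-1>q(m-\vartheta)$, so Theorem 2.2 applies. $\square$

*Proof of Theorem 1.1.* Choose an integer $q>\rho$, and put $\vartheta:=1/\rho$ and $\sigma:=k'-k$. Let $\ell_e$ be the coefficient of the arc $e$ in $\ell$. Replace each arc $e$ of $D$ by a path with $q+1+\sigma\ell_e$ forward arcs and $q+1$ backward arcs. Choose the demands so that the set of all backward arcs is a flow.

The flows now correspond bijectively to the 0/1 circulations $x$ of $D$. On the path replacing $e$, forward arcs carry $x_e$ and backward arcs carry $1-x_e$. The cardinality of the flow is $k_0+\sigma\ell(x)$, where $k_0$ is the total number of backward arcs.

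Take $L=\Theta(\kappa^{1/18})$ such that this network has at most $\kappa$ arcs. Add $k-k_0$ isolated arcs whose demands force the value $1$. Then add isolated arcs forced to $0$ until there are $n$ arcs. The cardinality is now $k+\sigma\ell(x)$.

Each path has arcs of both kinds. Hence every $\operatorname{dist}_{y,c}$ agrees on the flows with a cost function $w\in\{0,1\}^E$. This cost is at least $1$ on all flows of cardinality different from $k$, so it is at least $\vartheta$ on $Q$. The flows with $\ell=1$ have cardinality $k'$ and lie in $Q$. We thus obtain the slack matrix used in the proof of Theorem 2.5, and $\operatorname{xc}(Q)\ge2^{\Omega(L)}$. $\square$

## 3 Three Consequences

### 3.1 Totally Unimodular Systems

For a totally unimodular matrix $A$ with $n$ columns and an integral vector $b$, let
$$P_N(A,b):=\operatorname{conv}\{x\in\{0,1\}^n:Ax=b,\ \mathbf 1^Tx\in N\}.$$
Let $\tau=\tau(N,n)$ be the largest value of $\min\{k,n-k\}$ over all $k\in\{0,\dots,n\}\setminus N$ that have a neighbor $k\pm1$ in $N$. Put $\tau=0$ if there is no such $k$. This parameter governs the worst case.

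**Theorem 3.1.** *Always $\operatorname{xc}(P_N(A,b))\le(n+1)^{\tau+O(1)}$. If $\tau$ is sufficiently large, then $\operatorname{xc}(P_N(A,b))\ge2^{\Omega(\tau^{1/18})}$ for the system of some planar network with $n$ arcs.*

*Proof.* The lower bound is Theorem 1.1 with $\rho=1$.

The integers strictly between $\tau$ and $n-\tau$ are either all forbidden or all permitted. In the first case the polytope has at most $2(n+1)^\tau$ vertices. In the second case the set $Y$ of 0/1 vectors of forbidden cardinality has at most that size, and we argue as Angulo et al. [1].

Assume $Y\neq\emptyset$. Every 0/1 vector outside $Y$ has a shortest prefix that is not a prefix of any member of $Y$, and at most $n|Y|$ prefixes occur in this way. Fixing one of them gives a face of the integral polytope $\{x:Ax=b,\ 0\le x\le1\}$. Now apply (1). $\square$

The column matroid of $A$ has *bounded branch-width* in the following situation. The columns are the leaves of a tree of maximum degree three, and for every tree edge the spans of the columns on its two sides intersect in a space of bounded dimension. We use the theorem of Geelen, Gerards, and Whittle [9] that a minor-closed class of binary matroids of unbounded branch-width contains the cycle matroids of all planar graphs.

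**Theorem 3.2.** *Fix a set $N$ of nonnegative integers and a minor-closed class $\mathcal M$ of regular matroids. Consider all polytopes $P_N(A,b)$ for which the column matroid of $A$ belongs to $\mathcal M$. Their extension complexity is bounded by a polynomial in $n$ if and only if at least one of the following holds:*

1. *$N$ is finite;*
2. *the complement of $N$ is finite;*
3. *$\mathcal M$ has bounded branch-width.*

*Otherwise the worst case is at least $2^{\Omega(n^{1/18})}$ for infinitely many $n$.*

*Proof.* In the first two cases $\tau$ is bounded, and Theorem 3.1 applies.

In the third case we combine the dynamic program of Cunningham and Geelen [7] with the construction of Martin, Rardin, and Campbell [13]. Root the tree so that every inner node has two children. At a tree node with leaf set $S$, record the value $(A_Sx_S,x(S))$ of a feasible solution $x$. Since $A_Sx_S=b-A_{\bar S}x_{\bar S}$, the first component ranges over an affine space of bounded dimension. Its entries are integers in $[-n,n]$. Thus only polynomially many values occur.

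At each inner node, introduce a nonnegative variable for every pair of values of its children that occurs for a feasible solution of permitted cardinality. The value of the node is the sum of the pair. Require the variables of the root to add up to $1$. At every other inner node, require its own variables and those of its parent to induce the same distribution of its value. Sampling downwards from the root turns any solution of this system into a distribution on feasible solutions of permitted cardinality. Hence the expected leaf values describe exactly $P_N(A,b)$.

If none of the three conditions holds, then $\mathcal M$ contains all planar graphic matroids, and infinitely many $k\notin N$ satisfy $k+1\in N$. Apply Theorem 1.1 with $n=2k$ and $\rho=1$. $\square$

### 3.2 Matchings, Cycles, and Cuts

Consider the following three problems:

- **A.** Perfect matchings in planar bipartite graphs of maximum degree three, where the number of edges from a given red set must lie in $N$.
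- **B.** Unions of node-disjoint cycles in planar graphs of maximum degree three, where the number of edges must lie in $N$.
- **C.** Cuts in planar graphs, where the number of edges must lie in $N$.

Without the cardinality constraint, all three have compact formulations [4]. For B, note that the feasible solutions are the cuts of the dual graph.

**Theorem 3.3.** *Let $k$ be sufficiently large and $k'\in\{k-1,k+1\}$. Each of the problems A, B, C has an instance with $O(k)$ edges whose polytope has extension complexity $2^{\Omega(k^{1/36})}$ for every $N$ with $k'\in N$ and $k\notin N$. For fixed $N$, each of the problems has polynomial extension complexity if and only if $N$ is finite or cofinite.*

*Proof.* Take the digraph $D$ of Theorem 2.5 with $q=2$ and $\vartheta=1$. Put $\sigma:=k'-k$.

We first reduce the degrees. Replace a node of degree $p$ by $p$ concentric clockwise cycles. Extend each incident arc radially to the innermost cycle, keeping its direction, and place nodes at all intersections. A circulation of the new digraph restricts to a circulation of $D$.

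Conversely, select equally many entering and leaving arcs at the node. As long as selected arcs remain, some entering arc is followed clockwise, among the remaining ones, by a leaving arc. Join these two through the outermost unused cycle. The resulting paths are node-disjoint. So every 0/1 circulation of $D$ extends to a union of node-disjoint directed cycles.

At a new node of degree four, the two entering arcs are consecutive. Split the node into an entering and a leaving node, joined by an arc. We obtain a plane digraph of maximum degree three whose 0/1 circulations project onto those of $D$. Extend $\ell$ by zero on the new arcs.

Next replace each arc $e=(u,v)$ by two new nodes $u',v'$ and the following pieces:

- a directed path of length $3+\sigma\ell_e$ from $u$ to $u'$;
- the arcs $(u',v')$ and $(v',v)$;
- a directed path of length $4$ from $v'$ to $u'$.

Pass to the face on which all arcs $(u',v')$ have value $1$. The gadget then contributes
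$$(4+\sigma\ell_e)x_e+1+4(1-x_e)=5+\sigma\ell_ex_e$$
to the cardinality. The digraph has $O(L^{36})$ arcs. Choose $L=\Theta(k^{1/36})$ such that it has at most $k-3$ arcs. Add a separate directed cycle, fixed to $1$, whose length makes the cardinality equal to $k+\sigma\ell$.

After we impose $N$, this face projects onto a polytope covered by Theorem 2.5. It remains to realize the face in each problem.

For A, split every node $v$ into $v^-$ and $v^+$, joined by an uncolored edge. Replace each arc $(u,v)$ by a red edge $u^+v^-$. This graph is planar, bipartite, and of maximum degree three. Its perfect matchings correspond to the 0/1 circulations.

For B, forget the directions. At a node of degree two, flow conservation holds automatically. At a node of degree three, it is the equality case of an inequality $x_e\le x_f+x_g$ that is valid for all unions of cycles. Thus the circulations form a face.

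For C, take the plane dual of the graph for B. To avoid parallel edges, subdivide each edge and fix one of its halves to $0$.

If $N$ is finite or cofinite, the permitted 0/1 vectors on the counted coordinates form a union of polynomially many subcubes, as in Theorem 3.1. So (1) gives a compact formulation. For any other $N$, the lower bound applies for infinitely many $k$. $\square$

### 3.3 Cuts with Odd Shores

Stephan [17] also restricts the number of nodes in a shore of a cut. For a graph $G=(V,E)$ with $|V|$ even, consider the case
$$P_{\rm odd}(G):=\operatorname{conv}\{\chi^{\delta(S)}:S\subseteq V,\ |S|\text{ odd}\},$$
where $\chi^{\delta(S)}$ is the incidence vector of the cut with shore $S$.

For planar graphs, the cut polytope has a compact formulation [4]. So does the dominant $P_{\rm odd}(G)+\mathbb R_+^E$, because its blocker, the $V$-join polyhedron, has one; see [4] and [18, Section 3]. Thus arbitrary weights and the cardinality restriction, whose effects are compared in [17], are each harmless for linear formulations here. Their combination is not.

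**Theorem 3.4.** *The maximum of $\operatorname{xc}(P_{\rm odd}(G))$ over planar graphs of even order at most $n$ is $2^{\Theta(\sqrt n)}$.*

*Proof.* Planar graphs have treewidth $O(\sqrt n)$. For the upper bound, use the construction in the proof of Theorem 3.2 along a tree decomposition. Record the sides of the nodes in the current bag and the parity of the part of the shore seen so far.

For the lower bound we work over $\mathbb Z_2$. Take $m=5$ and $\vartheta=1$, and let $\mathcal X$ consist of the five intervals $\{j,j+1\}$. At most two of them intersect pairwise, and $10>2(5-1)$. By Theorem 2.2, it suffices to construct a planar graph $G$ with $O(L^2)$ nodes and a model of error zero and rank at most $\operatorname{xc}(P_{\rm odd}(G))+1$.

Direct $\Gamma$ arbitrarily, and let $\Lambda$ be its binary cycle space. Subdivide each edge $e$ by one terminal. A vector $y\in\Lambda$ attaches this terminal to the head of $e$ if $y_e=0$, and to the tail otherwise. If a node receives an even number of terminals for $y=0$, give it an additional pendant terminal that is always attached to it. Call the resulting graph $G$.

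For every $y\in\Lambda$, each node of $\Gamma$ receives an odd number of terminals. Hence $G$ has even order. With $\Delta_y$ defined as before, we also have
$$\sum_t(\Delta_yh)_t=\sum_{v\in V(G)}h_v\qquad\text{for all }h\in\mathbb Z_2^{V(G)}.$$

Let $c$ be a binary vector of even weight on the terminals. By this identity, every cut with odd shores differs from $c$ on at least one of the edges $tv_y(t)$. This is a valid linear inequality for $P_{\rm odd}(G)$, which we take as the test $(y,c)$.

Let $\Omega$ consist of the pairs $(h,y)$ with $h$ of odd weight and $y\in\Lambda$, and let $\nu$ be uniform. Let $z_s$ be the boundary cycle of the lane $s$. Define $\chi_{y,s}$, $\Phi_s$, and $\Psi_s$ as in Theorem 2.5. Since $\chi_{y,s}$ has even weight, these maps are permutations of $\Omega$. The maps of disjoint lanes commute, so (a) holds with error zero.

Let $u_W$ be the incidence vector of the terminals on the edges of a pattern $W$. Patterns have odd size, so $(y,\Delta_yh+u_W)$ is a test. Its slack at the cut defined by $h$ is $|W|-1$. A factorization of the slack matrix gives functions satisfying (3) and (4), as before.

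When $z_s$ is added to $y$, exactly the terminals on $M_s$ change between being attached to $U_s$ and not being attached to $U_s$. Thus $\Delta_{y+z_s}\chi_{y,s}=u_{M_s}$, which gives (5). $\square$

## 4 Extensions

The threshold $1/q$ in Theorem 2.5 is exact. Split the circulation polytope by the disjunction $\ell(x)\le-1$ or $\ell(x)\ge1$, and take the convex hull of the two parts. By (1), this relaxation has linear size. By (12), it satisfies $\operatorname{dist}_{y,c}(x)\ge1/q$ for all tests. So, on these inequalities, no compact linear relaxation improves on plain disjunctive programming by a fixed positive amount.

We have not optimized the exponent $1/18$. The loss comes mainly from the boxes of Lemma 2.4, which disappear modulo two. We do not know whether a single forbidden cardinality can force size $2^{\Omega(\sqrt n)}$ in a planar network.

All our bounds concern linear formulations, and we leave the semidefinite case open. They also do not exclude a complete description of exponential size. By Proposition 1.2, the polytope of flows with one forbidden cardinality can be separated in polynomial time. It would be interesting to know its facets.
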